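\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{A Short Proof of Excess Risk Bounds for Non-Crossing\\ Quantile Regression with Deep ReQU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the excess risk bound of Shen, Jiao, Lin, Horowitz and Huang for penalized estimation of a quantile regression process with rectified quadratic unit (ReQU) networks. The estimator is compared with a network that is monotone in the quantile level. The non-crossing penalty then drops out, and the derivatives of the network class need not be analyzed. The resulting bound is free of the penalty parameter $\lambda$. It gives the original inequality for all $\lambda\ge0$ at a suitable admissible depth, and at the maximal depth whenever $\lambda\ge1$ or the network is no larger than originally recommended. In the remaining case we obtain the inequality only with a larger coefficient, and we show that the stochastic error bound on which the original proof rests is false at $\lambda=0$.
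\end{abstract}

\section{Introduction}

Let a response $Y\in\R$ and a predictor $X\in\cX\subset\R^d$ follow the nonseparable model
\begin{equation}\label{model}
Y=f_0(X,U),
\end{equation}
in which $U\sim{\rm Unif}(0,1)$ is independent of $X$ and $f_0(x,\cdot)$ is increasing. Then $f_0(x,\tau)$ is the $\tau$-th conditional quantile of $Y$, and $f_0$ is called the quantile regression process.

Quantile curves fitted with the check loss of \citet{kb} may cross. Remedies include rearrangement after fitting \citep{cfg} and network architectures that are monotone by design \citep{nq}. \citet{shen} instead penalize the negative part of $\partial_\tau f$, with weight $\lambda\ge0$, over ReQU networks satisfying $|f|\le\cB$ and $|\partial_\tau f|\le\cB'$. For networks of depth at most $2N-1$ with $O(N^{d+1})$ parameters, their Theorem 1 bounds the excess risk of the estimator $\hat f$ by
\begin{equation}\label{orig}
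\E\{\cR(\hat f)-\cR(f_0)\}\le C_0(\cB+\lambda\cB')\frac{\log n}{n}(d+1)N^{d+3}
+C_{s,d,\cX}(1+\lambda)\|f_0\|_{C^s}N^{-(s-1)}.
\end{equation}
A journal version appeared as \citet{jmlr}. Our comments concern the arXiv version; we have not checked them against the journal text.

The original proof controls the penalty uniformly over the class. It builds a mixed ReLU--ReQU network for each derivative $\partial_\tau f$, bounds the pseudo dimension of mixed networks, runs a concentration argument for each of two function classes, and invokes a theorem on simultaneous approximation of derivatives. Later work on derivative penalties also uses the complexity of a derivative class \citep{repu,xy}. Without the penalty, quantile process regression with ReLU networks is studied by \citet{kuang}.

Our contributions are the following.
\begin{enumerate}
\item We remove the penalty from the analysis in one line, by comparing $\hat f$ with a monotone network. Derivative networks, pseudo dimension and simultaneous approximation are not needed. Our main bound (Theorem \ref{main}) uses two classical results, Warren's count of sign patterns and Jackson's theorem, and nothing from \citet{shen}.
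\item We derive from (\ref{model}) the variance bound that justifies a stochastic error of order $1/n$. This step is absent from the original proof.
\item Our bound is uniform in $\lambda$ and removes the factor $(\log n)^2$ from the original convergence rate.
\end{enumerate}

The original statement can be read in two ways. If the depth may be chosen subject to the limit $2N-1$, we prove (\ref{orig}) for all $\lambda\ge0$, $N\ge1$ and $n\ge2$. If the class must include every depth up to $2N-1$, we prove it whenever $\lambda\ge1$ or $N\le n^{1/(d+s+2)}$. Either condition covers the tuning used by \citet{shen}. For that full class with $\lambda<1$ and larger $N$, we fall short of the printed statement: we obtain (\ref{orig}) with $\|\partial_\tau f_0\|_\infty$ in place of $\lambda\cB'$. Appendix \ref{appB} shows that the original proof does not cover this case either, and that a proof would improve the known VC dimension bounds for ReQU networks. We also make explicit an extension property of $f_0$ that the original proof uses tacitly.

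Section \ref{sec2} defines the estimator and Section \ref{sec3} states the risk bounds. Sections \ref{sec4} and \ref{sec5} treat the stochastic and approximation errors, and Section \ref{sec6} concludes. The proofs are in Appendix \ref{appA}, which does not depend on Appendix \ref{appB}.

\section{Penalized estimation of the quantile regression process}\label{sec2}

\subsection{Check loss with a non-crossing penalty}
Write $v_+=\max\{v,0\}$, and let $\rho_\tau(v)=v_+-(1-\tau)v$ be the check loss, which is $1$-Lipschitz. Let $\xi\sim{\rm Unif}(0,1)$ be independent of $(X,U)$. The sample consists of $n\ge2$ independent copies $Z_i$ of $Z=(X,Y,\xi)$. We write $P$ for expectation over $Z$ and $P_n$ for the sample mean, and set
\[
\cR(f)=P\rho_\xi(Y-f(X,\xi)),\quad \cR_n(f)=P_n\rho_\xi(Y-f(X,\xi)),\quad
\cR_n^\lambda(f)=\cR_n(f)+\lambda P_n(-\partial_\tau f)_+ .
\]
The estimator $\hat f$ is any measurable minimizer of $\cR_n^\lambda$ over the class $\cF_n$ below. As the infimum need not be attained, we allow a tolerance of $\cB/n$. The excess loss of $f$ is
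\[
g_f(Z)=\rho_\xi(Y-f(X,\xi))-\rho_\xi(Y-f_0(X,\xi)),\qquad\text{so that}\quad Pg_f=\cR(f)-\cR(f_0).
\]

\subsection{ReQU networks}
A ReQU network alternates affine maps with the coordinatewise activation $\sigma_2(v)=v_+^2$. Suppose its layers have widths $w_0=d+1,w_1,\dots,w_\ell,w_{\ell+1}=1$. It then has depth $\ell$, width $\max_{1\le i\le\ell}w_i$, $\sum_{i=1}^\ell w_i$ neurons and size $\sum_{i=0}^\ell w_{i+1}(w_i+1)$.

Fix positive integers $N$ and $\cD$ with $\log_2N\le\cD\le2N-1$. Let $\cF_n$ consist of all networks with depth at most $\cD$, width at most $12N^d$, at most $15N^{d+1}$ neurons and size at most $\cS=24N^{d+1}$ that satisfy $\|f\|_\infty\le\cB$ and $\|\partial_\tau f\|_\infty\le\cB'$. These are the limits of \citet{shen}. Norms are taken over $\cX\times(0,1)$, and $\|f\|_{C^s}=\sum_{|\alpha|\le s}\|D^\alpha f\|_\infty$. We assume $\cF_n$ is nonempty, so that it contains $0$. It is separable in the supremum norm, so the suprema below are measurable.

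\section{Main results}\label{sec3}

The penalty is dealt with entirely by the following lemma.

\begin{lemma}[Excess risk decomposition]\label{decom}
If $\phi\in\cF_n$ satisfies $\partial_\tau\phi\ge0$ on $\cX\times(0,1)$, then for every $\lambda\ge0$,
\[
\E\{\cR(\hat f)-\cR(f_0)\}\le\E\sup_{f\in\cF_n}(Pg_f-2P_ng_f)+2\|\phi-f_0\|_\infty+2\cB/n .
\]
\end{lemma}

We call the first term the stochastic error and the second the approximation error.

\subsection{Non-asymptotic excess risk bounds}
For an integer $s\ge1$, let $\Lip(s,M)$ be the class of functions on a Euclidean space whose partial derivatives of orders $0,\dots,s-1$ are bounded by $M$ and $M$-Lipschitz.

\begin{assumption}\label{smooth}
The set $\cX$ is bounded, and $f_0\in C^s(\cX\times(0,1))$ extends to a function in $\Lip(s,M)$ on $\R^{d+1}$, where $M=C_{s,d}\|f_0\|_{C^s}$ and $C_{s,d}$ depends only on $s$ and $d$.
\end{assumption}

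The extension exists automatically when $\cX$ is convex with nonempty interior, by Whitney's theorem \citep[Chapter VI]{stein}. For a general $\cX$, one may take $\|f_0\|_{C^s}$ to be the norm of a $C^s$ extension, which is what the polynomial approximation theorem quoted by \citet{shen} requires. Some such convention is necessary. If $\cX$ consists of $n^2$ separated, equally likely subintervals of $[0,1]$ and $f_0=\tau\pm1$ on each, then the intrinsic norm is at most $3$, but the signs cannot be learned from $n$ observations.

Put $L=\|\partial_\tau f_0\|_\infty$. Below, $C_0$ denotes universal constants, and $C_{s,d,\cX}$ denotes constants depending only on $s$, $d$ and the diameter of $\cX$.

\begin{theorem}[Excess risk bound]\label{main}
Let Assumption \ref{smooth} hold, with $\cB\ge\|f_0\|_{C^0}$ and $\cB'\ge\|f_0\|_{C^1}$. Then for every $\lambda\ge0$,
\[
\E\{\cR(\hat f)-\cR(f_0)\}\le C_0(\cB+L)\frac{N^{d+1}\cD(\cD+\log n)}{n}+C_{s,d,\cX}\|f_0\|_{C^s}N^{-(s-1)}.
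\]
\end{theorem}

\begin{corollary}[The original inequality]\label{cor}
Under the conditions of Theorem \ref{main}, inequality (\ref{orig}) holds if any one of the following is true:
\[
{\rm(a)}\ \ \lambda\ge1;\qquad\quad{\rm(b)}\ \ N\le n^{1/(d+s+2)};\qquad\quad{\rm(c)}\ \ \cD\le2\sqrt N .
\]
\end{corollary}

The depth $\cD=\lceil\log_2(2N)\rceil$ is admissible and satisfies (c) for every $N$. No condition relating $n$ to a pseudo dimension is required.

For $N=\lfloor n^{1/(d+s+2)}\rfloor$, Theorem \ref{main} gives the rate $n^{-(s-1)/(d+s+2)}$ at any admissible depth and any $\lambda$. Taking $\cD=\lceil\log_2(2N)\rceil$ and $N=\lfloor n^{1/(d+s)}\rfloor$ gives the rate $(\log n)^2n^{-(s-1)/(d+s)}$.

\section{Stochastic error}\label{sec4}

The conditions of Theorem \ref{main} are in force in this section and the next. We first bound the second moment of the excess loss by its mean. \citet{sc} obtain such inequalities from lower bounds on the conditional mass near a quantile. Here the bound on $\partial_\tau f_0$ serves that purpose, uniformly in the quantile level.

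\begin{lemma}[Variance bound]\label{var}
Every $f\in\cF_n$ satisfies $|g_f|\le2\cB$ and $Pg_f^2\le2(\cB+L)Pg_f$.
\end{lemma}

An $\eta$-net of a class on a finite set of points is a subclass such that each function in the class is within $\eta$ of some member at all of these points. We count nets directly, by the layerwise method of \citet{bmm}; see also \citet{bhlm}.

\begin{lemma}[Nets for ReQU networks]\label{net}
On any $2n$ points, $\cF_n$ has a $(2\cB/n)$-net with at most $e^H$ members, where $H=C_0\,\cS\cD(\cD+\log n)$.
\end{lemma}

The next lemma keeps a negative quadratic term through the symmetrization, as in \citet{lbw} and the offset Rademacher method of \citet{lrs}.

\begin{lemma}[Symmetrization]\label{sym}
Let $\cG$ be a class of functions bounded in absolute value by $A$ and separable in the supremum norm. If $\cG$ has an $\eta$-net with at most $e^H$ members on any $2n$ points, then
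\[
\E\sup_{g\in\cG}\{2(P-P_n)g-Pg^2/A\}\le18AH/n+6\eta .
\]
\end{lemma}

\begin{theorem}[Stochastic error bound]\label{sto}
\[
\E\sup_{f\in\cF_n}(Pg_f-2P_ng_f)\le C_0(\cB+L)\frac{\cS\cD(\cD+\log n)}{n}.
\]
\end{theorem}

\section{Approximation error}\label{sec5}

ReQU networks of logarithmic depth represent polynomials exactly \citep{lty}. To meet the limits on width and size, with zero weights counted, we split the exponents as in \citet{ps}.

\begin{lemma}[Representation of polynomials]\label{poly}
Let $m=d+1$ and $r=2^k$ with $k\ge1$. Every polynomial on $\R^m$ of degree less than $r^2$ in each variable is computed by a ReQU network of depth at most $\log_2(4mr^2)$, width at most $C_dr^m$ and size at most $C_dr^{2m}$, where $C_d\ge1$ depends only on $d$.
\end{lemma}

To obtain a monotone polynomial, we approximate $\partial_\tau f_0$ from above and integrate. This is a classical device in monotone approximation; see \citet{shisha}.

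\begin{theorem}[Monotone approximation]\label{app}
There is $\phi\in\cF_n$ with $\partial_\tau\phi\ge0$ on $\cX\times(0,1)$ and
\[
\|\phi-f_0\|_\infty\le C_{s,d,\cX}\,MN^{-(s-1)}.
\]
\end{theorem}

\section{Conclusion}\label{sec6}

The excess risk of the penalized estimator is controlled by one monotone approximant and one empirical process that involves only function values. The proof applies unchanged to any nonnegative penalty that vanishes on functions nondecreasing in $\tau$, and to any distribution of $\xi$ on $(0,1)$. It does not bound the amount of crossing of $\hat f$ away from the sample. That quantity does not appear in (\ref{orig}), and for it the derivative networks of \citet{shen} remain relevant.

\appendix

\section{Proofs of the theorems, corollary and lemmas}\label{appA}

We use two classical results.

\smallskip\noindent
\emph{Warren's bound} \citep[Theorem 8.3]{ab}. Let $p_1,\dots,p_q$ be polynomials of degree at most $\ell$ on $\R^{\cS}$, with $q\ge\cS$. The vector of indicators $I\{p_j(\theta)>0\}$ takes at most $2(2eq\ell/\cS)^{\cS}$ values.

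\smallskip\noindent
\emph{Jackson's theorem} \citep[Chapter 6]{lorentz}. Let $h\in\Lip(j,M)$, let $Q$ be a cube and let $K\ge1$ be an integer. Some polynomial of degree at most $K$ in each variable is within $CMK^{-j}$ of $h$ on $Q$. Here $C$ depends only on $j$, the dimension and the side length of $Q$.

\subsection*{Proof of Lemma \ref{decom}}
The penalty is nonnegative and vanishes at $\phi$, so
\[
\cR_n(\hat f)\le\cR_n^\lambda(\hat f)\le\cR_n^\lambda(\phi)+\cB/n=\cR_n(\phi)+\cB/n .
\]
Hence $P_ng_{\hat f}\le\|\phi-f_0\|_\infty+\cB/n$. Insert this in $Pg_{\hat f}=(Pg_{\hat f}-2P_ng_{\hat f})+2P_ng_{\hat f}$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{main}}
Apply Lemma \ref{decom} to the network $\phi$ of Theorem \ref{app}, and use Theorem \ref{sto} with $\cS=24N^{d+1}$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{var}}
Condition on $X=x$ and $\xi=\tau$, and put $h=f(x,\tau)-f_0(x,\tau)$. Then $|g_f|\le|h|\le2\cB$. We may assume $h\ge0$: since $\rho_\tau(v)=\rho_{1-\tau}(-v)$, the other case follows on replacing $(Y,U,\tau,h)$ by $(-Y,1-U,1-\tau,-h)$. By the formula for $\rho_\tau$,
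\[
g_f=(1-\tau)h-T,\qquad T=\min\{h,(Y-f_0(x,\tau))_+\}.
\]
The function $f_0(x,\cdot)$ is increasing and $L$-Lipschitz, so (\ref{model}) gives
\[
0\le T\le\min\{h,L(U-\tau)_+\}\le t:=\min\{h,L(1-\tau)\}.
\]
The conditional mean $\mu$ of $g_f$ therefore satisfies
\begin{equation}\label{mu}
\mu=\E\{(h-T)I(U>\tau)\}\ge\int_0^{t/L}(t-Lu)\,du=\frac{t^2}{2L}.
\end{equation}
The conditional variance is at most $\E T^2\le t^2\le2L\mu$; this also holds if $L=0$, when $T=0$. Since $0\le\mu\le2\cB$, the conditional second moment is at most $2(\cB+L)\mu$. Integrate over $(X,\xi)$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{net}}
There are at most $(\cS+1)^{\cD}$ sequences of layer widths. Fix one, and regard its parameters as a vector $\theta\in\R^{\cS}$, adding dummy coordinates if necessary. Layer by layer, record which neurons have positive input at each of the $2n$ points. At the output, record instead which of the levels $-\cB+2\cB j/n$, $1\le j\le n$, are exceeded at each point.

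Given the records of the earlier layers, the inputs to layer $\ell$ are fixed polynomials in $\theta$. Their degree is at most $2^\ell-1$, because a layer turns degree $a$ into degree at most $2a+1$. There are at most $\cD+1$ steps, and each records the signs of at most $2n^2\cS$ polynomials of degree at most $2^{\cD+1}$. By Warren's bound, the total number of records is at most
\[
(\cS+1)^{\cD}\big\{2(8en^22^{\cD})^{\cS}\big\}^{\cD+1}\le\exp\{C_0\,\cS\cD(\cD+\log n)\}.
\]
Two members of $\cF_n$ with the same record differ by at most $2\cB/n$ at each point. Choose one member for each record that occurs in $\cF_n$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{sym}}
Put $F(u,v)=2(v-u)-v^2/A$, and let $Z_1',\dots,Z_n'$ be an independent copy of the sample. By Jensen's inequality, the expectation in the lemma is at most
\[
\E\sup_{g\in\cG}\frac1n\sum_{i=1}^nF(g(Z_i),g(Z_i')).
\]
This is unchanged if each pair $(Z_i,Z_i')$ is swapped according to an independent fair coin. Condition on the $2n$ points, so that only the coins are random. Replacing $\cG$ by its net costs at most $6\eta$.

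Fix $g$ in the net and write $u=g(Z_i)$, $v=g(Z_i')$. The $i$-th summand $F_i$ equals $F(u,v)$ or $F(v,u)$ with equal probability, that is,
\[
F_i=-\frac{u^2+v^2}{2A}\pm(v-u)\Big(2-\frac{u+v}{2A}\Big).
\]
The square of the last term is at most $9(v-u)^2\le18(u^2+v^2)$. Using $\cosh x\le e^{x^2/2}$ and taking $t=1/(18A)$, we get
\[
\E e^{tF_i}\le\exp\Big\{\Big(9t^2-\frac t{2A}\Big)(u^2+v^2)\Big\}=1 .
\]
By independence and Jensen's inequality,
\[
\E\max_g\sum_iF_i\le\frac1t\log\sum_g\E e^{t\sum_iF_i}\le18AH ,
\]
where $g$ ranges over the net. \hfill$\Box$

\subsection*{Proof of Theorem \ref{sto}}
With $A=2(\cB+L)$, Lemma \ref{var} gives $Pg_f-2P_ng_f\le2(P-P_n)g_f-Pg_f^2/A$. Since $|g_f-g_{\tilde f}|\le|f-\tilde f|$, the nets of Lemma \ref{net} yield nets of $\{g_f:f\in\cF_n\}$. Apply Lemma \ref{sym} with $\eta=2\cB/n$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{poly}}
By the identity
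\[
4uv=\sigma_2(u+v)+\sigma_2(-u-v)-\sigma_2(u-v)-\sigma_2(v-u),
\]
four neurons multiply any two affine functions of the preceding layer. Taking $v=1$ carries $u$ forward.

Use $k$ layers of width $8m$ to carry the input $z$ and to compute $y=(z_1^r,\dots,z_m^r)$ by repeated squaring. Next, for $j=1,\dots,k+\lceil\log_2m\rceil$, use one layer to compute all monomials in $z$, and all monomials in $y$, of total degree at most $2^j$. Each is a product of two monomials from the preceding layer, so width $8(2^j+1)^m$ suffices. Finally, the polynomial can be written as
\[
\sum_\beta y^\beta\Big(\sum_\alpha c_{\alpha+r\beta}\,z^\alpha\Big),\qquad\alpha,\beta\in\{0,\dots,r-1\}^m,
\]
which takes one more layer of width $4r^m$.

The depth is $2k+\lceil\log_2m\rceil+1\le\log_2(4mr^2)$ and the width is $O_d(r^m)$. Summing a geometric series, the size is at most $2\sum_iw_i^2=O_d(r^{2m})$. \hfill$\Box$

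\subsection*{Proof of Theorem \ref{app}}
Let $c=1/(4mC_d)$, with $m$ and $C_d$ as in Lemma \ref{poly}. If $s=1$ or $cN<4$, take $\phi=0$, whose error is at most $M\le(4/c)^{s-1}MN^{-(s-1)}$.

Otherwise choose $r=2^k\ge2$ with $r^2\le cN<4r^2$. The networks of Lemma \ref{poly} then have depth at most $\log_2N$ and width at most $N^{m/2}\le N^d$. Their size, and hence their number of neurons, is at most $N^{d+1}$.

The functions $f_0(\cdot,0)$ and $\partial_\tau f_0$ belong to $\Lip(s-1,M)$. Apply Jackson's theorem to them with $K=r^2-2\ge cN/8$. It gives polynomials $a(x)$ and $q(x,\tau)$ that approximate them on $\cX\times[0,1]$ within $\delta=C_{s,d,\cX}MN^{-(s-1)}$. The polynomial
\[
p(x,\tau)=a(x)+\int_0^\tau\{q(x,u)+\delta\}\,du
\]
has degree less than $r^2$ in each variable. On $\cX\times(0,1)$ it satisfies
\[
|p-f_0|\le3\delta,\qquad 0\le\partial_\tau p\le L+2\delta .
\]
Put $b=\|f_0\|_\infty$ and $\phi=bp/(b+3\delta)$. Then $\|\phi\|_\infty\le b\le\cB$ and $0\le\partial_\tau\phi\le L+b\le\|f_0\|_{C^1}\le\cB'$, so $\phi\in\cF_n$. Finally $\|\phi-p\|_\infty\le3\delta$, whence $\|\phi-f_0\|_\infty\le6\delta$. \hfill$\Box$

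\subsection*{Proof of Corollary \ref{cor}}
Put $\epsilon=N^{d+1}\cD(\cD+\log n)/n$ and $\bar\epsilon=10N^{d+3}(\log n)/n$. For $n\ge2$ we have $\cD(\cD+\log n)\le2.5\cD^2\log n$, so $\epsilon\le\bar\epsilon$. It remains to absorb the term $L\epsilon$ of Theorem \ref{main} into the right side of (\ref{orig}).

(a) Here $L\le\cB'\le\lambda\cB'$.

(b) With $k=d+s+2$ we have $N^{s-1}\epsilon\le4+2n^{-1/k}\log n\le4+2k$. Also $L\le M$.

(c) Here $N\epsilon\le\bar\epsilon$. We may assume $\epsilon\le1$, because the excess risk never exceeds $2\cB$. It therefore suffices to prove the Landau--Kolmogorov type inequality
\[
L\le N\cB+(2s^2)^sMN^{-(s-1)}.
\]
If $s=1$ or $N<2s^2$, it follows from $L\le M$. Otherwise, fix $(x,\tau)$ and an interval $J\subset[0,1]$ of length $\ell=2s^2/N$ containing $\tau$. The Taylor polynomial $q$ of $f_0(x,\cdot)$ at $\tau$, of degree $s-1$, satisfies $|q|\le\cB+M\ell^s$ on $J$. Markov's inequality for polynomials gives
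\[
|\partial_\tau f_0(x,\tau)|=|q'(\tau)|\le2s^2\ell^{-1}\sup_J|q|\le N(\cB+M\ell^s),
\]
as required. \hfill$\Box$

\section{The full class without penalty}\label{appB}

This appendix concerns the case omitted from Corollary \ref{cor}. The proof of Theorem 3 of \citet{shen} replaces each observed loss by its conditional expectation given $X_i$, although $\hat f$ depends on $Y_i$ and $\xi_i$. For $\lambda=0$ and networks of fixed size, it concludes that $\E(Pg_{\hat f}-2P_ng_{\hat f})=O(\cB n^{-1}\log n)$, uniformly in $f_0$ and $\cB'$. Part (i) below refutes this.

\begin{prop}
Let $\lambda=0$, $s=2$, $\cB=2$ and $\cX=[0,1]^d$.
\begin{itemize}
\item[(i)] For networks of a suitable fixed size, there are models along a sequence $n\to\infty$ in which $\E(Pg_{\hat f}-2P_ng_{\hat f})\ge cn^{-2/3}$, with $c>0$.
\item[(ii)] Suppose that (\ref{orig}) holds for $\cD=2N-1$ under the conditions of Theorem \ref{main}. Then, for large $N$, the ReQU networks on $\R^d$ with depth at most $N$, width at most $N^d$ and size at most $N^{d+1}$ have VC dimension at most $N^{d+3-1/20}$.
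\end{itemize}
\end{prop}

For $d\ge2$, the best upper bound we know for the VC dimension in (ii) is $O(N^{d+3})$ \citep{bmm,bhlm}. The second paper leaves open whether its quadratic dependence on depth can be reduced.

\begin{proof}
Let $\psi$ be a nondecreasing $C^2$ cubic spline equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. It is a linear combination of functions $(t-t_j)\sigma_2(t-t_j)$, so a fixed ReQU network computes it. For small $\Delta>0$, set
\[
f_i(x,\tau)=\Delta\tau+\psi\{(\tau-1/2)/\Delta+2i\},\quad i=0,1,\qquad\cB'=\|f_0\|_{C^1}.
\]
Then $L\asymp\Delta^{-1}$ and $\|f_0\|_{C^2}\asymp\Delta^{-2}$. The difference $h=f_1-f_0$ lies in $[0,1]$, vanishes for $\tau\notin[1/2-2\Delta,1/2+\Delta]$, and equals $1$ on $[1/2-\Delta,1/2]$. In (\ref{mu}) we have $T=h$ when $U\ge\tau+2\Delta$, so $\mu\le2\Delta h$. When $U\le\tau$ we have $g_{f_1}=(1-\tau)h$. Hence
\[
0\le Pg_{f_1}\le6\Delta^2,\qquad\Delta/16\le Pg_{f_1}^2\le3\Delta .
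\]

Let $X$ be uniform on $V$ points $x_1,\dots,x_V$, and let $n=\lceil V\Delta^{-3}\rceil$. The sum $G_j=\sum_ig_{f_1}(Z_i)I(X_i=x_j)$ has independent terms bounded by $1$, mean $O(\Delta^{-1})$ and variance of order $\Delta^{-2}$. By the Berry--Esseen theorem, $\E\min\{G_j,0\}\le-c/\Delta$ for small $\Delta$.

Suppose that, for each $J\subset\{1,\dots,V\}$, the class contains a function that agrees with $f_1$ at $x_j$ for $j\in J$ and with $f_0$ at the other points. Comparing $\hat f$ with the function for $J=\{j:G_j<0\}$ gives
\begin{equation}\label{low}
\E P_ng_{\hat f}\le-\frac{cV}{n\Delta}+\frac2n\le-c'\Delta^2 .
\end{equation}

(i) Take $V=1$ and a fixed size large enough to represent $f_0$ and $f_1$. The claim follows from (\ref{low}), since $Pg_{\hat f}\ge0$ and $\Delta^2\asymp n^{-2/3}$.

(ii) Suppose that $V=\lceil N^{d+3-1/20}\rceil$ points are shattered. After an affine change of input they lie in $\cX$. After scaling the output, each $J$ has a network $b_J$ with $b_J(x_j)\ge1$ for $j\in J$ and $b_J(x_j)\le0$ otherwise. Take $\Delta=N^{-1/5}$ and consider
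\[
\Delta\tau+\psi\{(\tau-1/2)/\Delta+2\psi(b_J(x))\}.
\]
Carrying $\tau$ adds four neurons to each layer of $b_J$, and $(w'+4)(w+5)\le15w'(w+1)$ for $w,w'\ge1$. This network thus has depth at most $N+O(1)$, width at most $N^d+O(1)$, at most $N^{d+1}+O(N)$ neurons and size at most $15N^{d+1}+O(N^d)$. Its values lie in $[0,2]$ and its $\tau$-derivative lies in $[0,L]$. It therefore belongs to $\cF_n$ for large $N$, and (\ref{low}) holds.

On the other hand, $N^{d+3}/n\asymp\Delta^{11/4}$ and $\|f_0\|_{C^2}/N\asymp\Delta^3$. So (\ref{orig}) gives $\E Pg_{\hat f}=O(\Delta^{11/4}\log N)$, and Lemma \ref{var} gives $\E Pg_{\hat f}^2=O(\Delta^{7/4}\log N)$. Lemmas \ref{net} and \ref{sym}, with $H=O(N^{d+3})$ and $A=\Delta^{-1/2}$, now yield
\[
-2\E P_ng_{\hat f}\le2\E(P-P_n)g_{\hat f}\le\frac{\E Pg_{\hat f}^2}{A}+O\Big(\frac{AH}{n}\Big)=O(\Delta^{9/4}\log N).
\]
This contradicts (\ref{low}) for large $N$.
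\end{proof}

In (ii) we have $n/N^{d+3}\to\infty$, so the sample size condition of \citet{shen} does not exclude the example.

\end{document}
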